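# The Black-Box Complexity of Isotropic Search on High-Dimensional Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study heuristics that create each new point by adding an isotropic random vector to an earlier point, and whose decisions depend on function values but not on the sampled directions. Memory, selection and step lengths are arbitrary. The objective is a convex quadratic on $\mathbb R^n$ whose matrix $H$ has eigenvalues $h_1\le\dots\le h_n$. We show that, from a random starting direction, the best such heuristic needs
$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\gamma}\,\min_{0<\nu<h_1}\sum_{i}\frac{h_i^2}{\nu(h_i-\nu)},\qquad\gamma\approx0.81,$$
expected evaluations to reduce the distance from the optimum to an $\varepsilon$-fraction. We assume that the eigenvalues fall into groups of at least $m$ nearly equal ones, that $\operatorname{tr}H/h_1=o(m^2/\ln^2n)$, and that $\varepsilon=n^{-\omega(1)}$. If each step reveals the function on a whole random line, the same formula gives the number of lines, with $\gamma=2$.

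In particular, for two eigenvalues of equal multiplicity and condition number $\kappa=o(n/\ln^2n)$, no population or step-size rule avoids a cost linear in $\kappa$. This range of $\kappa$ is best possible up to logarithmic factors.

*Key words:* direct search, evolution strategies, black-box complexity, lower bounds, condition number

## 1. Introduction

A linearly convergent method needs about $R\ln(1/\varepsilon)$ evaluations to reach accuracy $\varepsilon$, and its practical value depends on $R$. Jägersküpper (2007a) proved $R=\Omega(n)$ for a broad class of methods with isotropic sampling, by regarding a guided search as part of an oblivious random tree. Related bounds are known for line searches (Jägersküpper, 2007b), for comparison-based methods (Teytaud and Gelly, 2006), and, with the optimal constant, for the (1+1) evolution strategy (Jebalia, Auger, and Liardet, 2008).

These bounds are the same for every objective function, and their order is attained on the sphere. They do not explain the main weakness of isotropic sampling, which is its slowness on ill-conditioned functions. That weakness has been established for particular algorithms:

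- Jägersküpper (2006) showed that the (1+1) strategy with the 1/5-rule needs $\Theta(\kappa n)$ steps to halve the error when the eigenvalues $1$ and $\kappa$ each have multiplicity $n/2$.
- Beyer and Melkozerov (2014) obtained the order $\operatorname{tr}H/h_1$ for a self-adaptive strategy by an approximate analysis.
- Morinaga et al. (2021, 2024) proved this order as an upper bound for the (1+1) strategy in high dimension. Their experiments suggest that it is tight, but their lower bound is of order $n$.

Golovin et al. (2020, Sec. 3.3) bound the progress of a single isotropic step from unfavorable points and regard acceleration as unlikely. A single-step bound cannot decide the matter, because a heuristic may store many points, accept bad steps, and judge them much later. Arbitrary zeroth-order methods do accelerate: $R=O(n\sqrt\kappa)$ is achievable (Nesterov and Spokoiny, 2017), and $\Omega(n\min\{n,\sqrt\kappa\})$ evaluations are necessary (Dorn et al., 2026).

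We ask for the best $R$ that any isotropic heuristic can achieve on a given quadratic. Our model is the continuous counterpart of the unary unbiased model of Lehre and Witt (2012). The answer is governed by
$$\mathcal D(H):=\min_{0<\nu<h_1}\sum_{i=1}^n\frac{h_i^2}{\nu(h_i-\nu)}.\tag{1}$$
Each summand is at least $\max\{4,h_i/h_1\}$, and the choice $\nu=h_1/2$ gives an upper bound. Hence
$$\max\{4n,\operatorname{tr}H/h_1\}\le\mathcal D(H)\le4\operatorname{tr}H/h_1.$$

Suppose that the eigenvalues form narrow groups of size at least $m$ and that $\operatorname{tr}H/h_1=o(m^2/\ln^2n)$. We prove that the optimal $R$ is then asymptotic to $\mathcal D(H)/\gamma$ (Corollary 8). To our knowledge, no lower bound growing with the condition number was previously known for isotropic heuristics with unlimited memory and unrestricted value-based selection.

Some upper limit on the conditioning is needed. For the two-eigenvalue function with polynomial $\kappa$, the optimal $R$ is $n\min\{\kappa,n\}$ up to logarithmic factors (Corollary 10).

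The lower bound retains Jägersküpper's idea of comparing the search with an oblivious process. Counting branches no longer suffices, since decisions depend on real numbers. We instead bound the relative entropy between the two processes, following the treatment of selection bias by Russo and Zou (2020). The main step shows that, over long stretches of the search, the function values reveal almost nothing about the components of the steps orthogonal to the gradient.

## 2. The Framework for the Heuristics

Let $f(x)=(x-x^*)^\top H(x-x^*)$ with $H$ positive definite, and let $\kappa=h_n/h_1$. We normalize $x^*=0$ and $h_n=1$. The starting point $x_0$ is uniform on the unit sphere, and $f(x_0)$ is given. A *point heuristic* performs the following for $t=1,2,\dots$

(i) Choose a parent $p_t$ among $x_0,\dots,x_{t-1}$, by its index, and a length $\ell_t\ge0$.

(ii) Create $x_t:=p_t+\ell_tu_t/|u_t|$, where $u_t$ is a fresh standard Gaussian vector.

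(iii) Learn $f(x_t)$.

The choices in (i) are measurable functions of random bits and of all values learned so far. They may depend on $H$, but the vectors $u_t$ are not disclosed.

An isotropic vector is a uniform direction times an independent length, so every isotropic distribution is available. The framework contains the $(\mu+\lambda)$ and $(\mu,\lambda)$ strategies without recombination, with success-based or self-adaptive step sizes. It also contains simulated annealing and iterated local search with isotropic steps.

A *line heuristic* is stronger. In step $t$ it learns the whole function $\ell\mapsto f(p_t+\ell u_t/|u_t|)$ on $\mathbb R$, and every point of this line becomes available as a parent. This covers random line searches and two-point gradient methods without momentum.

Let $T$ be the first step that makes a point of norm at most $\varepsilon$ available. We write $B_{\rm P}(H,\varepsilon)$ and $B_{\rm L}(H,\varepsilon)$ for the infimum of $\mathsf E\,T$ over point and line heuristics, respectively. With $Z$ standard normal and $\phi$ its density, put
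$$\gamma_{\rm P}:=\max_{s\ge0}\mathsf E\big(2sZ-\tfrac12s^2\big)_+=\max_a\frac{2\phi(a)^2}{\mathsf P\{Z>a\}}\approx0.81,\qquad\gamma_{\rm L}:=2.$$
The two expressions for $\gamma_{\rm P}$ agree because both maximize $\mathsf E[(2sZ-s^2/2)1_{Z>a}]$ over $s$ and $a$. The constant is four times the classical progress coefficient of Rechenberg (1973). We write $B,\gamma$ when a statement holds in both models.

Asymptotic statements refer to $n\to\infty$, with $H$, $m$ and $\varepsilon$ depending on $n$. We call $H$ **$m$-regular** if its eigenvalues can be partitioned into groups of size at least $m$ such that, uniformly over the groups, the largest member of a group is $1+o(1)$ times the smallest. We abbreviate
$$L:=\ln n,\qquad r:=\operatorname{tr}H^2.$$
Regularity gives $r\ge m/2$ for large $n$.

We will use the following consequence of Markov's inequality. If the expectation of a nonnegative quantity shrinks by a factor $e^{-b}$ per round, then the expected number of rounds until it has fallen by a factor $F\ge1$ is at most
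$$\sum_{k\ge0}\min\{1,Fe^{-bk}\}\le1+(1+\ln F)/b.\tag{2}$$
It yields a standard baseline.

**Proposition 1** *For every $H$ and $\varepsilon\le1/2$, $B_{\rm P}(H,\varepsilon)=O\big((\operatorname{tr}H/h_1)\ln(\kappa/\varepsilon)\big)$.*

PROOF. Replace $x$ by $x+\sigma u$ whenever this lowers $f$, where $u$ is standard Gaussian and $\sigma=0.8\sqrt{h_1f(x)}/\operatorname{tr}H$. This is at least as good as accepting exactly when $\langle Hx,u\rangle<0$. So the expected change of $f$ is at most $-2\sigma|Hx|/\sqrt{2\pi}+\sigma^2\operatorname{tr}H/2$. As $|Hx|^2\ge h_1f(x)$, this is at most $-0.3h_1f(x)/\operatorname{tr}H$. Apply (2) with $F=\kappa/\varepsilon^2$. □

## 3. General Lower Bound

Throughout this section $H$ is $m$-regular, and $D$ is a number with
$$n\le D\le\mathcal D(H),\qquad D=o(m^2/L^2).$$
Thus $m\ge\sqrt n$ for large $n$, and $\beta:=D/m=o(m/L^2)$.

Fix $\theta\in(0,1/4)$; it is sent to zero at the end. The letter $C$ denotes absolute constants, whereas $O(\cdot)$ may depend on $\theta$. We assume that $n$ is large.

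If $\kappa\le1+\theta$, we merge all groups into one and speak of the *round case*. Otherwise we are in the *spread case*. In both cases, eigenvalues within a group differ by a factor of at most $1+\theta$. Group $j$ has size $n_j$ and smallest eigenvalue $\bar h_j$. We write $x^{(j)}$ for the component of $x$ in the span of its eigenvectors.

### The Potential

**Lemma 2** *There are weights $q_j\ge1$ such that $D':=\sum_jn_jq_j^2$ lies in $[D/(1+\theta)^2,D]$ and*
$$\sum_jn_j\bar h_jq_j^2\le2\sum_jn_j\bar h_jq_j.\tag{3}$$

PROOF. Let $\bar H$ arise by rounding each eigenvalue down to its $\bar h_j$. Comparing the summands in (1) gives $\mathcal D(H)\le(1+\theta)^2\mathcal D(\bar H)$.

The summands for $\bar H$ equal $\bar h_j/\nu+\bar h_j/(\bar h_j-\nu)$. At the minimizing $\nu$ the derivative of their sum vanishes. With $y_j:=\nu/(\bar h_j-\nu)$, this says $\sum n_j\bar h_jy_j^2=\sum n_j\bar h_j$. Hence
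$$\sum n_j(1+y_j)^2=\sum n_j(1+y_j)+\sum n_j\bar h_jy_j^2/\nu=\mathcal D(\bar H).$$
For $a\in[0,1]$, the weights $q_j=1+ay_j$ satisfy $\sum n_j\bar h_j(q_j-1)^2\le\sum n_j\bar h_j$, which is (3). As $a$ varies, $D'$ takes every value in $[n,\mathcal D(\bar H)]$. Choose $D'=\min\{D,\mathcal D(\bar H)\}$. □

Note that $\sum_jq_j^2\le\beta$. We measure progress by
$$\Psi(x):=\sum_jn_jq_j^2\ln|x^{(j)}|\ \le\ D'\ln|x|.$$
Almost surely, all components of every available point are nonzero.

Consider a parent $p$ and a standard Gaussian vector $u$. Put
$$\rho_j:=|p^{(j)}|,\qquad\xi_j:=\langle p^{(j)},u\rangle/\rho_j,\qquad S^2:=\sum_jn_j^2q_j^2/\rho_j^2.$$
Let $g:=Hp$ in the spread case and $g:=p$ in the round case, and let $z:=\langle g,u\rangle/|g|$. We claim that
$$\nabla\Psi(p)=S\,(\alpha g/|g|+b),\qquad0\le\alpha\le2+2\theta,\quad b\perp g,\quad|b|^2\le\beta.\tag{4}$$
Indeed, $\nabla\Psi(p)=\sum n_jq_j^2p^{(j)}/\rho_j^2$, so $|\nabla\Psi(p)|^2\le\beta S^2$. In the round case, $b=0$ and $\alpha=q_1\le2$ by (3). In the spread case, (3) and the Cauchy–Schwarz inequality give
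$$0\le\langle\nabla\Psi(p),g\rangle\le(2+2\theta)\sum n_jq_j\bar h_j\le(2+2\theta)\,S\Big(\sum\bar h_j^2\rho_j^2\Big)^{1/2}\le(2+2\theta)S|g|.$$

Let $K:=\lceil L\rceil$. Call $u$ *typical* for $p$ if, for all groups $j$,
$$|\xi_j|\le C\sqrt L,\qquad\big||u^{(j)}|^2/n_j-1\big|\le C\sqrt{L/m},$$
and, for all $1\le k\le K$,
$$|\langle H^kp,u\rangle|\le C\sqrt L\,|H^kp|,\qquad|u^\top H^ku-\operatorname{tr}H^k|\le C\sqrt{rL}.$$
For positive semidefinite $A$, the bound $|u^\top Au-\operatorname{tr}A|\le2\|A\|_F\sqrt x+2\|A\|x$ fails with probability at most $2e^{-x}$ (Laurent and Massart, 2000). So, for a suitable $C$, the vector $u$ is typical with probability at least $1-n^{-10}$.

Call a coefficient $\sigma\in\mathbb R$ *short* if $\sigma^2n_j\le\rho_j^2/L$ for all $j$. With $s:=\sigma S$, define
$$R:=1_{\{\sigma\text{ short}\}}\big(-s\langle b,u\rangle-\tfrac\theta2s^2\big),\qquad X:=-\tfrac12\sum_jn_jq_j^2\ln\big(1-\xi_j^2/|u^{(j)}|^2\big).$$

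**Lemma 3** *For all $\sigma$ we have $\Psi(p)-\Psi(p+\sigma u)\le X$, and $\mathsf EX^2\le CD^2$. If $u$ is typical, then $X\le C\beta L$ and, for all $\sigma$,*
$$\Psi(p)-\Psi(p+\sigma u)\le\big(-\alpha sz-\tfrac{1-2\theta}2s^2\big)_++R.\tag{5}$$

PROOF. Put $y_j:=\sigma/\rho_j$ and $d_j:=2y_j\xi_j+y_j^2|u^{(j)}|^2$. Then
$$\Psi(p+\sigma u)-\Psi(p)=\tfrac12\sum n_jq_j^2\ln(1+d_j),\qquad d_j\ge-\xi_j^2/|u^{(j)}|^2.$$
This proves the first claim. The ratio $\xi_j^2/|u^{(j)}|^2$ has the beta distribution with parameters $1/2$ and $(n_j-1)/2$. So the logarithms in $X$ have bounded second moments, and $\mathsf EX^2\le CD^2$. For typical $u$ the ratio is at most $CL/n_j$, which gives $X\le C\beta L$.

Let $u$ be typical. If $\sigma$ is not short, then for some $j$,
$$d_j\ge\tfrac12y_j^2|u^{(j)}|^2-2\xi_j^2/|u^{(j)}|^2\ge1/(3L).$$
This group raises $\Psi$ by at least $m/(7L)$. The other groups lower it by at most $C\beta L=o(m/L)$. Hence the left side of (5) is negative, while $R=0$.

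If $\sigma$ is short, then uniformly in $j$ we have $d_j=o(1)$ and
$$d_j^2\le8y_j^2\xi_j^2+2y_j^4|u^{(j)}|^4=o(y_j^2n_j).$$
From $\ln(1+d)\ge d-d^2$ for $d\ge-1/2$, we obtain
$$\Psi(p+\sigma u)-\Psi(p)\ge\sigma\langle\nabla\Psi(p),u\rangle+(1-o(1))s^2/2.$$
Now insert (4). □

For typical $u$, the first term on the right of (5) is at most a variable $A\ge0$ that does not depend on later decisions:

- For line heuristics, maximize over $s$ and take $A:=(2+3\theta)^2z^2/(2-6\theta)$.
- For point heuristics, $s=(1+o(1))s_0$, where $s_0:=\ell S/\sqrt n$ is fixed before $u$ is drawn. Take $A:=\big(-(2+3\theta)s_0z-\frac{1-3\theta}2s_0^2\big)_+$.

In both models the definition of $\gamma$ gives, conditionally on the past,
$$\mathsf EA\le\gamma':=\frac{(2+3\theta)^2}{4(1-3\theta)}\,\gamma.\tag{6}$$
It remains to show that selection cannot exploit the terms $R$.

### What a Sample Reveals

The values of $f$ on a line depend on $u$ through $\langle Hp,u\rangle$ and through the pair
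$$Y:=(|u|^2,\,u^\top Hu).$$
This pair says little about any few coordinates of $u$.

**Lemma 4** *In the spread case, let $E$ be a subspace of dimension $k$ with $1\le k\le m/4$, and let $u_E$ be the projection of $u$ onto $E$. The mutual information satisfies $I(u_E;Y)\le Ck^2/(\theta^2m)$.*

PROOF. By regularity, there is $h\in(0,1)$ such that $H':=H-hI$ has $m$ eigenvalues $-a_i\le-\theta/4$ and $m$ eigenvalues $b_i\ge\theta/4$. Let $e_i$ and $e_i'$ be corresponding orthonormal eigenvectors. On the span of the $m$ vectors $\sqrt{b_i}\,e_i+\sqrt{a_i}\,e_i'$, the bilinear form of $H'$ vanishes and $|H'v|\ge\theta|v|/4$. Intersect this span with $(E+HE)^\perp$ to obtain a subspace $U$ of dimension $d\ge m/2$.

Write $u=u_E+u_U+y$ with $y\perp E+U$, and let $P_U$ be the projection onto $U$. Then
$$u^\top H'u=u_E^\top H'u_E+2u_E^\top H'y+y^\top H'y+2\Lambda\zeta,$$
where $\Lambda:=|P_UH'y|$ and $\zeta:=\langle u_U,P_UH'y\rangle/\Lambda$. The variable $\zeta$ is standard normal, and $\chi:=|u_U|^2-\zeta^2$ is $\chi^2_{d-1}$-distributed. The four variables $u_E,y,\zeta,\chi$ are independent.

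Given $y$, observing $Y$ is equivalent to observing $\zeta+a$ and $\Sigma$, where
$$a:=\frac{u_E^\top H'u_E+2u_E^\top H'y}{2\Lambda},\qquad\Sigma:=|u_E|^2+\zeta^2+\chi.$$
The chain rule and the independence of $u_E$ and $y$ give
$$I(u_E;Y)\le I(u_E;\zeta+a\mid y)+I(u_E,\zeta,y;\Sigma).$$

The first term is at most $\mathsf Ea^2/2$, by comparison with the standard normal law. The vector $P_UH'y=P_UH'u$ is Gaussian on $U$ with covariance at least $\theta^2/16$ in every direction. Hence $\mathsf E\Lambda^{-4}\le C\theta^{-4}d^{-2}$. Since $\|H'\|\le1$ and $\dim E=k$, the numerator of $a$ has fourth moment at most $Ck^4$. By Cauchy–Schwarz, $\mathsf Ea^2\le Ck^2/(\theta^2m)$.

The second term is the difference of the differential entropies of $\chi^2_{d+k}$ and $\chi^2_{d-1}$. For $x\ge1$, the entropy of $\chi^2_{2x}$ has derivative $1-(x-1)\psi'(x)\le1/x$, where $\psi$ is the digamma function. So this term is at most $\ln\frac{d+k}{d-1}\le Ck/m$. □

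### The Oblivious Process

Fix the heuristic's random bits. Divide the run into phases of $N:=\lfloor cm/L\rfloor$ steps, where the absolute constant $c>0$ is chosen below.

We give the heuristic extra information. At the start of each phase it is told $x_0$ and all earlier vectors $u_t$. After step $t$ it receives the *report*
$$v_t:=(l_t,Y_t),\qquad l_t:=\langle Hp_t,u_t\rangle.$$
The reports determine the values of $f$ on all lines, so nothing is lost.

Consider one phase, condition on its past, and number its steps $1,\dots,N$. Each parent $p_t$ is either a *root*, meaning that it was available before the phase, or equals $p_i+\sigma u_i$ with $i<t$. Following these links back gives
$$p_t=\text{root}+\sum_{i\in\pi(t)}\sigma_iu_i.$$
The root, the path $\pi(t)$ and its coefficients are functions of $v_1,\dots,v_{t-1}$. For line heuristics $\sigma_i$ may also depend on $t$, which we suppress in the notation.

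For the rest of this subsection, assume the spread case. Given the past, $l_t$ is centered normal with variance $G_t:=|Hp_t|^2$. The heuristic could learn about $p_t$ by estimating this variance. We show that $G_t$ is almost predictable from the earlier reports.

Put $M_{t,k}:=p_t^\top H^kp_t$. Then $M_{t,2}=G_t$, and $0\le M_{t,k}\le G_t$ for $k\ge2$. Let $w_t$ be the projection of $u_t$ onto the orthogonal complement of $Hp_t$ within
$$E_t:=\operatorname{span}\{Hp_t,\dots,H^Kp_t,\nabla\Psi(p_t)\}.$$
If $p_t=p_i+\sigma u_i$ and $2\le k\le K$, then
$$M_{t,k}=M_{i,k}+2\sigma l_i\frac{M_{i,k+1}}{G_i}+2\sigma\langle H^kp_i,w_i\rangle+\sigma^2u_i^\top H^ku_i.\tag{7}$$

We define predictions by imitating (7). At a root, set $\Gamma_t:=G_t$ and $\hat M_{t,k}:=M_{t,k}$ for $2\le k\le K$. Otherwise set
$$\Gamma_t:=\Gamma_i+r\sigma^2,\qquad\hat M_{t,k}:=\hat M_{i,k}+2\sigma l_i\hat a_{i,k}+\sigma^2\operatorname{tr}H^k.$$
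Here we use the following conventions:

- $\hat M_{t,K+1}:=0$;
- $\hat G_t$ is the point of $[\Gamma_t/2,3\Gamma_t/2]$ nearest to $\hat M_{t,2}$;
- $\hat a_{t,k}$ is the point of $[0,1]$ nearest to $\hat M_{t,k+1}/\hat G_t$.

All these predictions are functions of $v_1,\dots,v_{t-1}$.

Let $\mathsf P$ be the true law of the triples $(v_t,w_t,u_t)$. The *oblivious law* $\mathsf Q$ generates step $t$ as follows.

(a) Draw $l_t$ from $\mathcal N(0,\hat G_t)$ and, independently, $Y_t$ from the law of $Y$.

(b) Independently, draw $w_t$ as a standard Gaussian vector in its subspace.

(c) Draw $u_t$ from its conditional $\mathsf P$-law given the past and $(v_t,w_t)$.

On histories impossible under $\mathsf P$, extend the decisions and the kernel in (c) in any measurable way, and set undefined quantities to zero.

In (a), the law of $v_t$ depends only on earlier reports. Under $\mathsf Q$ we may therefore draw all reports first. This gives the property we need:

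> $(*)$ Under $\mathsf Q$, given all reports of the phase and all steps before $i$, the vector $w_i$ is standard Gaussian in its subspace.

Let $\tau$ be the first step whose vector is not typical, with $\tau:=N$ if there is none. Let $\mathcal I$ be the relative entropy of $\mathsf P$ with respect to $\mathsf Q$ for the process stopped after step $\tau$. For any function $Z$ of the stopped process, the Donsker–Varadhan inequality states that
$$\mathsf E_{\mathsf P}Z\le\mathcal I+\ln\mathsf E_{\mathsf Q}e^Z.\tag{8}$$

**Lemma 5** *If $c$ is small enough, then $\mathcal I=O(L)$.*

PROOF. We first argue pathwise under $\mathsf P$. Let $t\le\tau$, so that all steps in $\pi(t)$ are typical. Sums over $i$ run through $\pi(t)$. By definition of $\Gamma_t$,
$$\Gamma_i\le\Gamma_t,\qquad\sum\sigma_i^2\le\Gamma_t/r,\qquad\sum|\sigma_i|\le\sqrt{N\Gamma_t/r}.$$

We show $|G_t-\Gamma_t|\le\Gamma_t/2$ by induction on $t$. For $k=1,2$, the induction hypothesis and typicality give
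$$\sum|\sigma_i\langle H^kp_i,u_i\rangle|\le C\sqrt{NL/r}\;\Gamma_t\le\Gamma_t/16,\tag{9}$$
where the last inequality fixes $c$. For $2\le k\le K$, typicality also gives
$$\sum\sigma_i^2\,|u_i^\top H^ku_i-\operatorname{tr}H^k|\le C\sqrt{L/r}\;\Gamma_t.\tag{10}$$
Expanding $G_t$ along the path, we get $|G_t-\Gamma_t|\le(1/8+o(1))\Gamma_t$. This completes the induction.

Next put $e_k:=\max_{t\le\tau}|M_{t,k}-\hat M_{t,k}|/\Gamma_t$, so that $e_{K+1}\le3/2$. The true values lie in the intervals onto which the predictions are projected. Therefore, for $i\le\tau$,
$$|\hat G_i-G_i|\le e_2\Gamma_i,\qquad|\hat a_{i,k}-M_{i,k+1}/G_i|\le2(e_{k+1}+e_2).$$
For all $t\le N$, define
$$F_{t,k}:=\frac2{\Gamma_t}\sum_{i\in\pi(t)}\sigma_i\langle H^kp_i,w_i\rangle\,1_{\{G_i\le3\Gamma_t/2\}},$$
and let $F$ be the maximum of $|F_{t,k}|$ over $t\le\tau$ and $2\le k\le K$. For $t\le\tau$ all the indicators equal one.

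Subtract the prediction from (7), sum along the path, and use (9) and (10). This gives
$$e_k\le\tfrac14(e_{k+1}+e_2)+F+C\sqrt{L/r}\qquad(2\le k\le K).$$
Iterating from $k=2$ to $k=K$, we obtain
$$e_2\le2F+C\sqrt{L/r}+9\cdot4^{-K}.$$

Now consider $\mathsf Q$. By $(*)$, given all reports, $F_{t,k}$ is a sum of conditionally centered Gaussian terms. Their variances add up to at most $6/r$. Hence $\mathsf E_{\mathsf Q}e^{aF_{t,k}}\le e^{3a^2/r}$ for all real $a$. Averaging over $a\sim\mathcal N(0,r/12)$ gives $\mathsf E_{\mathsf Q}e^{rF_{t,k}^2/24}\le\sqrt2$. By (8),
$$\mathsf E_{\mathsf P}F^2\le\frac{24}r\big(\mathcal I+\ln(2NK)\big),\qquad\text{so}\qquad\mathsf E_{\mathsf P}e_2^2\le C(\mathcal I+L)/r.$$

Finally, apply the chain rule to $\mathcal I$. Given the past, a step $t\le\tau$ contributes
$$I\big((l_t,w_t);Y_t\big)+\tfrac12\big(G_t/\hat G_t-1-\ln(G_t/\hat G_t)\big).$$
The first term is $O(L^2/m)$ by Lemma 4. Since $G_t/\hat G_t\in[1/3,3]$, the second term is bounded, so $\mathcal I$ is finite. The second term is also at most $Ce_2^2$. Thus
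$$\mathcal I\le O(NL^2/m)+CN(\mathcal I+L)/r=O(L)+o(1)\cdot\mathcal I.\qquad\square$$

### Adding Up the Phases

Let $\Psi^*_t$ be the infimum of $\Psi$ over the points available after step $t$. Suppose that all steps of a phase are typical. Apply (5) along $\pi(t)$, and apply the bound $X_t$ to step $t$ itself. This gives
$$\Psi^*_0-\Psi^*_N\le C\beta L+\sum_{t\le N}A_t+\max_{t\le\tau}\sum_{i\in\pi(t)}R_i,\tag{11}$$
where $R_i$ is evaluated at the coefficient $\sigma_i$ of the path. The right side is nonnegative on every outcome, because $\pi(1)$ is empty.

In the round case $R_i\le0$. In the spread case the vector $b$ of step $i$ lies in the subspace of $w_i$, so we may write $R_i$ with $\langle b,w_i\rangle$ in place of $\langle b,u_i\rangle$. By $(*)$ and $|b|^2\le\beta$,
$$\mathsf E_{\mathsf Q}\exp\Big(\frac\theta\beta\sum_{i\in\pi(t)}R_i\Big)\le1\qquad\text{for each }t.$$
By (8) and Lemma 5, the maximum in (11) therefore has $\mathsf P$-expectation at most $(\beta/\theta)(\mathcal I+\ln N)=O(\beta L)$. Note that $\beta L=o(N)$.

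If some step is not typical, we use $\Psi^*_0-\Psi^*_N\le\sum X_t$. By Cauchy–Schwarz, this event contributes at most $CND\sqrt{Nn^{-10}}=o(1)$ to the expectation. Together with (6), we conclude that every phase lowers $\Psi^*$ by at most $(\gamma'+o(1))N$ in conditional expectation.

At the end of phase $\lceil T/N\rceil$ we have $\Psi^*\le D'\ln\varepsilon$. The decrements are nonnegative, so summing them over the phases gives
$$(\gamma'+o(1))(\mathsf ET+N)\ge\mathsf E\Psi(x_0)+D'\ln(1/\varepsilon).$$
For the uniform starting point,
$$\mathsf E\ln|x_0^{(j)}|=\tfrac12\big(\psi(n_j/2)-\psi(n/2)\big)\ge\tfrac12\ln(m/n)-1/m.$$
Also $N=o(D)$. Letting $\theta$ tend to zero, we have proved the lower bound.

**Theorem 6** *Let $H$ be $m$-regular. Let $n\le D\le\mathcal D(H)$ with $D=o(m^2/\ln^2n)$, and let $\varepsilon\le0.9\sqrt{m/n}$. Then, for point heuristics and for line heuristics,*
$$B(H,\varepsilon)\ge(1-o(1))\,\frac D\gamma\,\ln\frac{\sqrt{m/n}}\varepsilon.$$
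*For a small absolute constant $c>0$, this remains true if the heuristic knows $x_0$ and is told the coordinates of all its points after every $\lfloor cm/\ln n\rfloor$ steps.*

## 4. Matching Upper Bounds

Two simple heuristics attain the bound. The calculation for the first resembles the mean-square analysis of adaptive filters (Feuer and Weinstein, 1985).

**Theorem 7** *Let $H$ be $m$-regular with $\mathcal D(H)=o(m^2/\ln^2n)$, and let $\varepsilon\le1$. Then, in both models,*
$$B(H,\varepsilon)\le(1+o(1))\,\frac{\mathcal D(H)}\gamma\,\ln\frac{\sqrt n}\varepsilon.$$

PROOF. Fix $\theta\in(0,1/4)$ and write $\mathcal D=\mathcal D(H)$. Let $\nu$ be $1-\theta$ times the minimizer in (1), and put
$$W:=H^2(H-\nu I)^{-1},\qquad V(x):=x^\top Wx,\qquad\omega:=\operatorname{tr}W.$$
Then
$$H\preceq W\preceq H/\theta,\qquad m/2\le r\le\omega,\qquad\omega/\nu\le\mathcal D/(1-\theta).$$
In particular $1/\nu=o(m/L^2)$. Since $HW=\nu W+H^2$, the vector $g=Hx$ satisfies
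$$\langle Wx,g\rangle=\nu V+|g|^2.\tag{12}$$
The target is reached once $V$ has fallen by the factor $n/\varepsilon^2$. By (2), it suffices to contract $\mathsf EV$ at rate $(1-\theta)^2(2\gamma-o(1))/\mathcal D$ per step, and then to let $\theta\to0$. A heuristic can realize Gaussian steps by drawing their lengths itself.

*Line heuristics.* Move from $x$ to $x-\eta\langle g,u\rangle u$, with $\eta:=2/(\omega+2/\theta)$. By (12), the new value of $V$ has expectation
$$V-2\eta(\nu V+|g|^2)+\eta^2(\omega|g|^2+2g^\top Wg)\le(1-2\eta\nu)V.$$
Here $2\eta\nu\ge(1-\theta)(4-o(1))/\mathcal D$, as required.

*Point heuristics.* Let $a$ be the maximizer in the definition of $\gamma_{\rm P}$, and let $p:=\mathsf P\{Z>a\}\approx0.27$. We work in rounds of two parts.

First, draw $\lceil m^{1/4}\rceil$ samples $x+\sigma_0u$ with $\sigma_0:=\sqrt{h_1f(x)}/n^2\le|g|/n^2$. Let $\hat g$ be the root mean square of the quotients
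$$\frac{f(x+\sigma_0u)-f(x)}{2\sigma_0}=\langle g,u\rangle+\frac{\sigma_0}2u^\top Hu.$$
Then $\hat g=(1\pm m^{-1/10})|g|$ except with probability $n^{-\omega(1)}$, and $\mathsf E\hat g^4=O(|g|^4)$.

Second, perform $J:=\lceil m^{1/3}\rceil$ steps with $\sigma:=2(1-\theta)\phi(a)\hat g/(p\,\omega)$. Accept $x+\sigma u$ exactly if
$$f(x+\sigma u)\le f(x)+\sigma^2\operatorname{tr}H-2a\sigma\hat g.$$
Call the round *good so far* if $\hat g$ was accurate as above and all these steps had $|Hu|^2\le2r$. Each such step moves $g$ by $O(\hat g/\sqrt m)$. So $|g|=(1+o(1))\hat g$ as long as the round is good.

Consider a step from such a state, and put $z:=\langle g,u\rangle/|g|$. The step is accepted exactly if $z+\Delta\le-a'$, where
$$a':=a\hat g/|g|=a+o(1),\qquad\Delta:=\sigma(u^\top Hu-\operatorname{tr}H)/(2|g|).$$
With probability at least $1-n^{-10}$ we have $|\Delta|=O(\sqrt{L/m})$. Hence the acceptance event differs from $\{z\le-a'\}$ with probability $O(\sqrt{L/m})$. Truncating $\langle Wx,u\rangle$ at $C\sqrt L\,|Wx|$ gives
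$$\mathsf E[1_{\rm acc}\langle Wx,u\rangle]=-\phi(a')\langle Wx,g\rangle/|g|+O(|Wx|L/\sqrt m).$$
The error term is $o(\sqrt{\nu V})$, because $|Wx|^2\le V/\theta$ and $1/\nu=o(m/L^2)$. Moreover, $\|W\|_F=o(\omega)$ gives $\mathsf E[1_{\rm acc}u^\top Wu]=(p+o(1))\omega$.

Put $\eta:=(1-\theta)\gamma_{\rm P}/\omega$. Using (12) and $|g|\sqrt{\nu V}\le\nu V+|g|^2$, the expected change of $V$ is
$$-(2+o(1))\,\eta\,(\nu V+|g|^2)+(2+o(1))(1-\theta)\,\eta\,|g|^2\le-(2-o(1))\eta\nu V.$$
Here $\eta\nu\ge(1-\theta)^2\gamma_{\rm P}/\mathcal D$, which is the required rate.

It remains to account for bad rounds, which have probability $n^{-\omega(1)}$. If $V_0$ and $V_J$ are the values before and after a round, then
$$\sqrt{V_J}\le\sqrt{V_0}+\sigma\sum_{t\le J}\sqrt{V(u_t)}.$$
Since $|g|^2\le V_0$ at the start of the round, this gives $\mathsf EV_J^2=O(J^4V_0^2)$. By Cauchy–Schwarz, bad rounds contribute only $n^{-\omega(1)}V_0$ to $\mathsf EV_J$. This is negligible because $\mathcal D\le n^2$. A round costs $(1+o(1))J$ evaluations, and the claim follows. □

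Theorems 6 and 7 together determine the complexity.

**Corollary 8** *Let $H$ be $m$-regular with $\operatorname{tr}H/h_1=o(m^2/\ln^2n)$, and let $\varepsilon=n^{-\omega(1)}$. Then*
$$B_{\rm P}(H,\varepsilon)\sim\frac{\mathcal D(H)}{\gamma_{\rm P}}\ln\frac1\varepsilon,\qquad B_{\rm L}(H,\varepsilon)\sim\frac{\mathcal D(H)}2\ln\frac1\varepsilon.$$

Three examples illustrate the range.

- For the sphere, $\mathcal D=4n$. Point heuristics need about $4.94\,n\ln(1/\varepsilon)$ evaluations.
- The *two-axes function* has two eigenvalues of ratio $\kappa$, each with multiplicity $n/2$. It is covered for $\kappa=o(n/\ln^2n)$. If also $\kappa\to\infty$, then $\mathcal D\sim\kappa n/2$, and about $0.617\,\kappa n\ln(1/\varepsilon)$ evaluations are needed.
- The standard ellipsoid has $h_i\propto\kappa^{(i-1)/(n-1)}$. Taking $m=\lfloor n/\ln^2n\rfloor$ shows that it is covered for $\kappa=o(n/\ln^6n)$.

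### Larger Condition Numbers

When $\kappa$ is much larger than $n$, it pays to take a bad step, repair it, and only then judge it. This is the principle of iterated local search.

**Proposition 9** *For the two-axes function with $\kappa\le n^{O(1)}$ and $\varepsilon\le1/n$, we have $B_{\rm P}=O(n^2\ln n\cdot\ln(1/\varepsilon))$.*

PROOF. By Proposition 1 we may assume $\kappa\ge n\ln n$. Rescale so that $f=\kappa|x_{\rm s}|^2+|x_{\rm f}|^2$, with a steep and a flat component. We describe a round that starts at $f=1$; in general, all lengths are multiplied by $\sqrt f$. Let $c:=1/300$, and let $A\ge201$ be a large constant.

First *jump*: add $(c/n)u$ unconditionally. Then *repair*: for $k=0,1,\dots$, add $\sigma_ku$ if this lowers $f$, where
$$\sigma_k:=\frac{2c}{An^{3/2}}\,e^{-k/(100An)}.$$
Continue as long as $n\sigma_k\ge2/\kappa$, which takes $O(n\ln\kappa)$ steps. Finally, keep the better of the last point and the starting point.

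We stop the analysis if some $|u|^2$ exceeds $2n$, which has probability $e^{-\Omega(n)}$. Since $\sum\sigma_k\le201c/\sqrt n$, we then have $|x_{\rm f}|\le2$ throughout. Also $\sum\sigma_k^2\le c^2/n^2$.

*The steep component.* Put $\rho:=|x_{\rm s}|/(n\sigma_k)$ and $\xi:=\langle x_{\rm s},u\rangle/|x_{\rm s}|$. After the jump, $\rho\le A$. While $A\le\rho\le2A$, the change of $f$ divided by $2\sigma_k\kappa|x_{\rm s}|$ equals $\xi+\Delta$ with $\mathsf E|\Delta|\le2/A$. For large $A$, this gives $\mathsf E[1_{\rm acc}\xi]\le-1/3$. In this range the next value $\rho'$ satisfies
$$n(\rho'-\rho)\le e^{1/(100An)}\,1_{\rm acc}\Big(\xi+\frac{|u|^2}{2An}\Big)+0.03.$$
The right side has mean at most $-1/4$, and its absolute value has a bounded exponential moment. So $e^{c'n\rho}$ is a supermartingale in this range, for a small constant $c'>0$.

The range is entered at $\rho\le A+o(1)$. Hence $\rho$ ever exceeds $2A$ only with probability $e^{-\Omega(n)}$. Otherwise the repair ends with $\kappa|x_{\rm s}|^2=O(1/\kappa)=o(1/n)$.

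*The flat component.* Reversing the component of $u$ along $x_{\rm f}$ changes $f(x+\sigma_ku)$ only through the term $2\sigma_k\langle x_{\rm f},u\rangle$. Hence $\mathsf E[1_{\rm acc}\langle x_{\rm f},u\rangle]\le0$. The repair thus raises $|x_{\rm f}|^2$ by at most $2c^2/n$ plus a martingale of variance at most $16c^2/n^2$. By Chebyshev's inequality, the increase is at most $9c/n$ with probability at least $3/4-o(1)$.

If $|x_{\rm f}|^2\ge1/2$ at the start, the jump has $\langle x_{\rm f},u\rangle\le-6$ with constant probability. It then lowers $|x_{\rm f}|^2$ by at least $11c/n$. If $|x_{\rm f}|^2<1/2$ at the start, the jump leaves it below $1/2+o(1)$.

In either case, the round ends with $f\le1-c/n$ with constant probability. By (2), $O(n\ln(\kappa/\varepsilon))$ rounds suffice in expectation. □

Combine the two propositions with Theorem 6 for $m=n/2$ and $D=\min\{\mathcal D(H),n^2/\ln^3n\}$.

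**Corollary 10** *For the two-axes function with $\kappa\le n^{O(1)}$ and $\varepsilon\le1/n$, the ratio $B_{\rm P}/\ln(1/\varepsilon)$ is both*
$$\Omega\big(n\min\{\kappa,\,n/\ln^3n\}\big)\qquad\text{and}\qquad O\big(n\min\{\kappa,\,n\ln n\}\big).$$

## 5. Discussion and Conclusion

In the range of Corollary 8, unlimited memory gives no first-order gain over the simple heuristics of Theorem 7. The elitist search of Proposition 1 already has the optimal order $\operatorname{tr}H/h_1$. On the two-axes function with $\kappa=o(n/\ln^2n)$, the gap of $\sqrt\kappa$ to accelerated zeroth-order methods cannot be closed by populations, annealing, step-size control or random line searches. To close it, a method must make use of the sampled directions, as momentum and covariance adaptation do.

Our framework is wider than that of Jägersküpper (2007a) in memory and step-size control. It is narrower in one respect: decisions may not use the coordinates of recent points. Some restriction of this kind is necessary. A heuristic that sees all coordinates can interpolate $f$ from $O(n^2)$ samples and then select by distance from $x^*$. By Proposition 1 with $H=I$, it needs only $O(n\ln(1/\varepsilon))$ further samples, whatever the conditioning. Theorem 6 shows that coordinates are of no first-order help if they are disclosed only every $\lfloor cm/\ln n\rfloor$ steps.

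Proposition 9 shows that the hypothesis $\operatorname{tr}H/h_1=o(m^2/\ln^2n)$ cannot, in general, be relaxed by more than a factor of order $\ln^3n$. We have not treated spectra with isolated eigenvalues, nor heuristics with recombination or cumulative step-size adaptation. It also remains open whether spectra with many widely separated scales force a cost of order $\kappa n$ when $\kappa$ is much larger than $n$.
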